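\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corro}[thm]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\title[A corrected limit theorem for SST]{Small-bandwidth analysis of the synchrosqueezing transform -- a short proof of a corrected limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the central limit theorem stated by Sourisseau, Wu and Zhou for the synchrosqueezing transform (SST) of a harmonic signal in colored Gaussian noise. That theorem is false as stated. Under all of its hypotheses, one Gaussian regression shows that the transform tends to zero in $L^1$, so the limit has variance zero rather than positive variance. We then show that no deterministic centering and scaling, and no other rate of decay of the bandwidth, gives a nondegenerate limit. Finally, we prove that SST divided by its total kernel weight converges almost surely to a nonzero limit, whose squared modulus has the order that was claimed for the variance.
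\end{abstract}

\maketitle

\section{Introduction}

Many time series oscillate with an amplitude and a frequency that drift over time, and time-frequency analysis aims to track both. The short-time Fourier transform (STFT) does so with a blur set by its window. The synchrosqueezing transform (SST) \cite{DLW}, a relative of the reassignment method \cite{AF}, reduces the blur. It moves each coefficient toward a frequency estimated from the STFT itself, using a kernel of bandwidth $\alpha$.

The estimated frequency is a ratio of two random quantities, which makes the effect of noise hard to describe. Stability bounds appear in \cite{CCW,Yang}, and the law of the reassignment vector in white noise is computed in \cite{CFA}. Sourisseau, Wu and Zhou \cite{SWZ} took up the distribution of SST itself. Their main theorem asserts that a Riemann sum $S_n$ for SST, once centered, has a complex normal limit with positive variance when $n\to\infty$ and $n\alpha\to1$. The argument goes through quotient densities, confluent hypergeometric functions, perturbation of covariance matrices and an $M$-dependent approximation. More recently, Wu and Zhou \cite{WZ} developed a bootstrap for SST in nonstationary noise, and Chand, Nolen and Wu \cite{CNW} derived small-bandwidth asymptotics for a noiseless signal with two components.

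This work began as a search for a simpler proof of the main theorem of \cite{SWZ}. \emph{We do not prove that theorem as stated, because it is false for every admissible choice of its parameters.} We prove, under the same hypotheses, that
\[
\EE|S_n|=O(\sqrt\alpha).
\]
The asserted weak convergence therefore holds, but its limit is the point mass at zero. The reason is geometric. The estimated frequency in \cite{SWZ} is complex, so it traces a smooth random curve in the plane. Such a curve almost surely misses the fixed frequency at which SST is evaluated, and a shrinking kernel eventually gives it almost no weight. We are not aware of an earlier correction.

There are two technical points. The first is that the STFT and its derivative have a degenerate joint law at frequency zero, which accounts for much of the work in \cite{SWZ}. We only need a density bound for one linear combination $W$ of the two, and $W$ does not degenerate. Regression on $W$ then gives the bound above. Appendix \ref{app:main} contains the whole proof.

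The second point arises when we ask whether a different normalization restores the theorem. The terms of $S_n$ are complex and might cancel. We show that the curve has a unique point closest to the target frequency, and that this point dominates the sum. This gives the exponential rate at which $S_n$ vanishes, excludes every deterministic normalization, and identifies a random normalization that works.

The tools are classical. Gaussian regression and the covering argument of Bulinskaya \cite{Bul} come from the theory of level sets of random processes \cite{AW}, and the last step is Laplace's method. For a Gaussian window, the link between reassignment and logarithmic derivatives of the STFT is known \cite{CDAF,CNW}. The order $\sqrt\alpha$ of a single summand already appears in \cite[Theorems 5.3 and 5.4]{SWZ}. We reprove the upper bound in a form that can be summed, and use no result of \cite{SWZ}.

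Section \ref{sec:sst} recalls SST, and Section \ref{sec:model} gives the model and the statement under review. Our results are in Section \ref{sec:results}. Section \ref{sec:discussion} locates the errors in the earlier argument. The proofs of the results are in the appendices. We write $\|X\|_q=(\EE|X|^q)^{1/q}$, and $a\asymp b$ when $a/b$ lies between two positive constants. In covariance matrices and densities, $\CC$ is identified with $\RR^2$. Positive constants $c,C$ may change from line to line. They may depend on the signal, the noise spectrum and the order of a moment or derivative. Constants that also depend on the target frequency $\xi$ are written $c_\xi,C_\xi$.

\section{The SST algorithm}\label{sec:sst}

We use the definitions of \cite{SWZ}. For a Schwartz window $h$, the STFT of a tempered distribution $u$ and its reassignment rule are
\[
V(t,\eta)=u\big(h(\cdot-t)e^{-2\pi i\eta(\cdot-t)}\big),
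\qquad
\Omega(t,\eta)=\frac{\partial_tV(t,\eta)}{2\pi i\,V(t,\eta)}\in\CC .
\]
We work at $t=0$ and drop $t$ from the notation. For a target frequency $\xi>0$ and a bandwidth $\alpha>0$, put
\[
g_\alpha(z)=\frac{e^{-|z|^2/\alpha}}{\sqrt{\pi\alpha}}\quad(z\in\CC),
\qquad
Y_\alpha(\eta)=V(\eta)\,g_\alpha\big(\xi-\Omega(\eta)\big),
\]
with $Y_\alpha(\eta)=0$ if $V(\eta)=0$. SST at $\xi$ is the integral of $Y_\alpha$ over $\eta>0$. On the grid $\eta_l=l\Delta$, its Riemann sum and the total kernel weight are
\begin{equation}\label{eq:Sn}
S_n=\Delta\sum_{l=1}^nY_\alpha(\eta_l),
\qquad
Z_n=\Delta\sum_{l=1}^ng_\alpha\big(\xi-\Omega(\eta_l)\big).
\end{equation}

\section{Mathematical model and the claimed limit}\label{sec:model}

The input is $u=f+\Phi$. The following assumptions of \cite{SWZ} are in force throughout.

\begin{assumption}\label{as:noise}
The noise $\Phi$ is a centered stationary Gaussian generalized random process, real on real test functions and extended by complex linearity, with
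\[
\EE\big[\Phi(\phi)\overline{\Phi(\psi)}\big]=\int\hat\phi(x)\overline{\hat\psi(x)}\,p(x)\,dx,
\qquad p(x)\asymp(1+|x|)^\varrho
\]
for some $\varrho\in\RR$.
\end{assumption}

This noise is called complex Gaussian in \cite{SWZ}. Its pseudocovariance is $\int\hat\phi(x)\hat\psi(-x)p(x)\,dx$, as there. We do not need $p$ to be smooth.

\begin{assumption}\label{as:signal}
The signal is $f(t)=Ae^{2\pi i(\xi_0t+\phi_0)}$, with $\xi_0>0$, $\phi_0\in[0,1)$, and either $A=0$ (null case) or $A>0$ (non-null case).
\end{assumption}

\begin{assumption}\label{as:window}
We take $h(s)=(2\pi)^{-1/2}e^{-s^2/2}$, so that $\hat h(x)=e^{-2\pi^2x^2}$.
\end{assumption}

Write $\CC N_1(0,\nu,\wp)$ for the centered complex normal law with variance $\nu$ and pseudovariance $\wp$. The statement under review is the following.

\begin{claim}[{\cite[Theorem 5.6]{SWZ}}]
Let $\varrho<5$ and $\xi>0$. Let $\Delta=n^{-1/2-\beta}$, where $\beta=\delta/(4(2+\delta))$ for a small $\delta>0$, and let $n\alpha\to1$. Then $S_n-\EE S_n$ converges weakly to $\CC N_1(0,\nu,\wp)$, with $\nu>0$ and with $\nu$ and $\wp$ of order $(1+\xi)^\varrho$.
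\end{claim}

Since $0<\beta<1/4$, these parameters satisfy
\begin{equation}\label{eq:regime}
\alpha\to0,\qquad\Delta\to0,\qquad n\Delta\to\infty .
\end{equation}

\section{Statistical analysis of SST}\label{sec:results}

\subsection{The behavior of STFT}

Let $h_\eta(s)=h(s)e^{-2\pi i\eta s}$. Then
\[
V(\eta)=\mu(\eta)+\Phi(h_\eta),\qquad\mu(\eta)=Ae^{2\pi i\phi_0}\hat h(\eta-\xi_0).
\]
This Gaussian process has mean-square derivatives of all orders, so it has a version with smooth paths \cite[Chapter 1]{AW}. We use that version, and primes on processes denote derivatives in $\eta$. From $h'(s)=-sh(s)$ we get $V'=2\pi i\,u((h')_\eta)$, while $\partial_tV=2\pi i\eta V-u((h')_\eta)$. Hence
\begin{equation}\label{eq:W}
\Omega-\xi=\frac WV,\qquad\text{where}\quad W(\eta):=(\eta-\xi)V(\eta)+\frac{V'(\eta)}{4\pi^2}.
\end{equation}
For $\eta\ge0$, put
\[
\sigma_\eta=(1+\eta)^{\varrho/2},\qquad r_\eta=1+|\eta-\xi|.
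\]
Also put $J=(V,V',V'')$ and $N=(\Phi(h),\Phi(h'))\in\RR^2$.

\begin{lemma}\label{lem:stft}
\leavevmode
\begin{enumerate}
\item[(i)] For $k\ge0$, $q\ge1$ and $\eta\ge0$, we have $\|V^{(k)}(\eta)\|_q\le C\sigma_\eta$.
\item[(ii)] For distinct $\eta,\zeta>0$, the Gaussian vector $(N,J(\eta),J(\zeta))\in\RR^{14}$ is nondegenerate.
\item[(iii)] For $\eta\ge1$, we have $\Cov V(\eta)\ge c\,\sigma_\eta^2I$ and $\Cov W(\eta)\ge c\,r_\eta^2\sigma_\eta^2I$. The bound for $W$ holds for all $\eta\ge0$ with $c_\xi$ in place of $c$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:stft}.

\subsection{The behavior of the SST integrand}

The next bound covers the null and non-null cases together, and it is uniform down to frequency zero. See Appendix \ref{app:moment} for the proof.

\begin{prop}\label{prop:moment}
For all $\eta\ge0$ and $0<\alpha\le1$,
\[
\EE|Y_\alpha(\eta)|\le C_\xi\sqrt\alpha\,\sigma_\eta\,r_\eta^{-5}.
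\]
\end{prop}

\subsection{The behavior of the reassignment rule}

Let $\Lambda(\eta)=|\Omega(\eta)-\xi|^2$. The following result is proved in Appendix \ref{app:path}. It is not needed for Theorem \ref{thm:main}.

\begin{prop}\label{prop:path}
Let $\varrho\in\RR$ and $\xi>0$.
\begin{enumerate}
\item[(i)] Almost surely, $V$ and $W$ have no zero in $[0,\infty)$, and there is a finite random $B$ such that
\[
(1+|V(\eta)|)\,e^{-\Lambda(\eta)}\le B(1+\eta)^{-2}\qquad(\eta\ge0).
\]
In particular, $\Lambda(\eta)\to\infty$ as $\eta\to\infty$.
\item[(ii)] Almost surely, $\Lambda$ has a unique minimizer $\eta_*$ in $[0,\infty)$, and $D:=\Lambda(\eta_*)>0$. The law of $D$ has no atoms.
\item[(iii)] For every $\epsilon>0$ there is $K_\epsilon$, independent of $\xi$, such that
\[
\PP\Big(K_\epsilon^{-1}\le\frac{|V(\eta_*)|^2}{(1+\xi)^\varrho}\le K_\epsilon\Big)\ge1-\epsilon .
\]
\end{enumerate}
\end{prop}

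\subsection{Distribution of \texorpdfstring{$S_n$}{Sn}}

Our first theorem determines the limit in the Claim.

\begin{thm}[Corrected limit theorem]\label{thm:main}
Let $\varrho<8$ and $\xi>0$. For all $n\ge1$, $\Delta>0$ and $0<\alpha\le1$,
\[
\EE|S_n|\le C_\xi\sqrt\alpha .
\]
Under the hypotheses of the Claim, therefore, $\EE|S_n-\EE S_n|=O(n^{-1/2})$, and $S_n-\EE S_n$ converges weakly to the point mass at zero. Thus $\nu=\wp=0$, and the Claim is false.
\end{thm}

The proof, in Appendix \ref{app:sum}, sums Proposition \ref{prop:moment} over the grid.

\begin{remark}
The same bound holds for $\int_0^\infty Y_\alpha(\eta)\,d\eta$, so the discretization is not at fault. It also holds for circular noise $\Phi+i\tilde\Phi$, with $\tilde\Phi$ an independent copy of $\Phi$. Indeed, Proposition \ref{prop:moment} uses only parts (i) and (iii) of Lemma \ref{lem:stft}, and adding $i\tilde\Phi$ preserves both.
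\end{remark}

The next theorem gives the actual size of $S_n$. It needs no restriction on $\varrho$ and no relation between $\alpha$ and $\Delta$.

\begin{thm}[Almost sure asymptotics]\label{thm:as}
Let $\varrho\in\RR$ and $\xi>0$, and assume \eqref{eq:regime}. Then, almost surely,
\[
\frac{S_n}{Z_n}\to V(\eta_*)\ne0,\qquad
\alpha\log Z_n\to-D,\qquad
\alpha\log|S_n|\to-D .
\]
\end{thm}

In the setting of the Claim, this says that $|S_n|=e^{-n(D+o(1))}$. By Proposition \ref{prop:path}(iii), the order $(1+\xi)^\varrho$ survives as the order in probability of the squared modulus of $\lim S_n/Z_n$. Since the rate $D$ is random, no deterministic sequence can take the place of $Z_n$.

\begin{corro}\label{cor:none}
Under the hypotheses of Theorem \ref{thm:as}, let $a_n,b_n\in\CC$ be deterministic. If $a_nS_n+b_n$ converges weakly, then its limit is a point mass.
\end{corro}

This covers division by the standard deviation of $S_n$. It also covers the kernel $(\pi\alpha)^{-1}e^{-|z|^2/\alpha}$ of an earlier arXiv version of \cite{SWZ}. Theorem \ref{thm:as} and Corollary \ref{cor:none} are proved in Appendix \ref{app:limit}.

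\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Relationship with the $M$-dependent argument}

Two steps of the proof in \cite{SWZ} fail.

The first is the use of Berk's central limit theorem \cite{Berk}. That theorem requires $m^{2+2/\delta}/n\to0$, where $m$ is the range of dependence in the summation index. The truncated process in \cite{SWZ} is independent at frequency separations above $4M$, with $M=\sqrt{2\log n}$, and the condition is checked with $M$ in place of $m$. In terms of the index, the range is about $4M/\Delta$. This exceeds $n^{1/2}$, so the condition does not hold.

The second is the lower bound on the limiting variance. It rests on the assertion that the covariance of $Y_\alpha(\eta)$ and $Y_\alpha(\zeta)$ stays close to $\Var Y_\alpha(\eta)$ when $|\eta-\zeta|$ is below a threshold independent of $\alpha$. To see that this fails, fix distinct $\eta,\zeta>0$, and let constants depend on $\eta,\zeta,\xi$. By Lemma \ref{lem:stft}(ii), the values of $(V,W)$ at the two points have a positive, continuous and bounded joint density. The event $\{1\le|V(\eta)|\le2,\ |W(\eta)|\le\sqrt\alpha\}$ has probability at least $c\alpha$, so $\EE|Y_\alpha(\eta)|^2\ge c$. Now put $K=\alpha^{-1/12}$ and split according to whether $|V|\le K$ at both points. This gives
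\[
\EE|Y_\alpha(\eta)Y_\alpha(\zeta)|\le C\alpha K^6+C\alpha^{-1}e^{-cK^2}\to0 .
\]
The means tend to zero by Proposition \ref{prop:moment}. Hence the covariance tends to zero and the variance does not.

\subsection{Relationship with kernel regression}

It is suggested in \cite{SWZ} that SST resembles a kernel regression of $V(\eta_l)$ on $\Omega(\eta_l)$, and $S_n/Z_n$ is exactly the corresponding weighted average. Asymptotic normality of such an average normally comes from many weakly dependent observations inside the kernel window. Here the observations lie on one smooth curve, and refining the grid only samples that curve more densely. By Theorem \ref{thm:as}, the average becomes a nearest-neighbor rule.

\subsection{Future work}

Our results concern the complex reassignment rule at a fixed $\xi$ as $\alpha\to0$. They do not address a fixed bandwidth, the variant of SST that uses $\Re\Omega$, or the bootstrap procedures of \cite{SWZ,WZ}. We have not computed the laws of $D$ and $V(\eta_*)$, and we do not claim that the latter is Gaussian. Those laws would be needed to turn Theorem \ref{thm:as} into a test.

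\appendix

\section{Proof of the corrected limit theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:stft}}\label{app:stft}

(i) The Fourier transform of $\partial_\eta^kh_\eta$ is $\hat h^{(k)}(\cdot+\eta)$. Since $(1+|y-\eta|)^\varrho\le(1+\eta)^\varrho(1+|y|)^{|\varrho|}$,
\[
\Var V^{(k)}(\eta)=\int|\hat h^{(k)}(y)|^2p(y-\eta)\,dy\le C\sigma_\eta^2 .
\]
Also $|\mu^{(k)}(\eta)|\le C\sigma_\eta$, because $\mu$ is a Schwartz function. These two bounds control every moment of a Gaussian variable.

(ii) A nonzero real linear functional of the centered vector equals $\Phi(\phi)$, where
\[
\phi(s)=h(s)\,\Re\big(P_0(s)+P_1(s)e^{-2\pi i\eta s}+P_2(s)e^{-2\pi i\zeta s}\big).
\]
Here the $P_j$ are polynomials, not all zero, and $P_0$ is real. Exponentials with the distinct frequencies $0,\pm\eta,\pm\zeta$ are linearly independent over the polynomials. Hence $\phi\ne0$, and $\Var\Phi(\phi)=\int|\hat\phi|^2p>0$.

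(iii) We first show that $\Cov J(\eta)\ge c\sigma_\eta^2I$ for $\eta\ge1$. A unit functional of $J(\eta)$ corresponds to $\phi(s)=h(s)\Re(P(s)e^{-2\pi i\eta s})$, where $P$ lies in a fixed compact set of nonzero polynomials of degree at most two. With $G=\widehat{hP}$, we have $2\hat\phi(y-\eta)=G(y)+\overline{G(2\eta-y)}$. Therefore
\[
\Var\Phi(\phi)\ge c\sigma_\eta^2\int_{-1}^1\big|G(y)+\overline{G(2\eta-y)}\big|^2dy .
\]
The function $G$ is a nonzero polynomial times $\hat h$. Uniformly in $P$, its $L^2[-1,1]$ norm is bounded below, and $G(2\eta-\cdot)\to0$ on $[-1,1]$ as $\eta\to\infty$. This proves the bound for large $\eta$. On the remaining compact interval it follows from (ii) and continuity. The bounds for $V$ and $W$ follow, since the coefficient vector in \eqref{eq:W} has length at least $c\,r_\eta$.

It remains to treat $W$ on $[0,1]$. It is nondegenerate for $\eta>0$ by (ii). At zero,
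\[
W(0)-\EE W(0)=-\xi\,\Phi(h)+\frac{i}{2\pi}\Phi(h'),
\]
which is nondegenerate because $\xi>0$ and $N$ is nondegenerate. Continuity on $[0,1]$ gives the constant $c_\xi$. \qed

\subsection{Proof of Proposition \ref{prop:moment}}\label{app:moment}

Fix $\eta$ and drop it from the notation. Regress $V$ and $V'$ on $W$:
\[
V=U+LW,\qquad V'=U_1+L_1W,
\]
where $L=\Cov(V,W)(\Cov W)^{-1}$ and $L_1=\Cov(V',W)(\Cov W)^{-1}$ are real $2\times2$ matrices. Then $U$ is independent of $W$. By Lemma \ref{lem:stft}, $\|W\|_3\le Cr\sigma$, and both matrices have norm at most $C_\xi/r$. Hence $\|U\|_3$ and $\|U_1\|_3$ are at most $C_\xi\sigma$.

Regression is linear, and $W$ has zero residual on itself. So \eqref{eq:W} gives $(\eta-\xi)U+U_1/(4\pi^2)=0$, which improves the bound on $U$ to
\begin{equation}\label{eq:U}
\|U\|_3\le C_\xi\,\sigma/r .
\end{equation}

Either $|V|\le2|U|$, or $|V|\le2|LW|$ and then $|W|\ge c_\xi r|V|$. The function $v\mapsto ve^{-|W|^2/(\alpha v^2)}$ is increasing for $v>0$, and we read it as $0$ at $v=0$. Thus in both cases
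\[
\sqrt{\pi\alpha}\,|Y_\alpha|=|V|e^{-|W|^2/(\alpha|V|^2)}
\le2|U|e^{-|W|^2/(4\alpha|U|^2)}+|V|e^{-c_\xi r^2/\alpha}.
\]
By Lemma \ref{lem:stft}(iii), the density of $W$ is at most $C_\xi(r\sigma)^{-2}$. Integrate the first term over $W$ with $U$ fixed, using $\int_\CC e^{-|w|^2/a}\,dw=\pi a$. We obtain
\[
\sqrt{\pi\alpha}\;\EE|Y_\alpha|
\le C_\xi\frac{\alpha\,\EE|U|^3}{r^2\sigma^2}+C\sigma e^{-c_\xi r^2/\alpha}
\le C_\xi\,\alpha\,\sigma\,r^{-5}.
\]
The last step uses \eqref{eq:U}, $e^{-x}\le Cx^{-5/2}$ and $\alpha\le1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:sum}

We have $1+\eta\le(1+\xi)r_\eta$. For $\varrho<8$, the function $(1+\eta)^{\varrho/2-5}$ is decreasing and integrable on $[0,\infty)$. By Proposition \ref{prop:moment},
\[
\EE|S_n|\le C_\xi\sqrt\alpha\;\Delta\sum_{l=1}^n(1+l\Delta)^{\varrho/2-5}
\le C_\xi\sqrt\alpha\int_0^\infty(1+\eta)^{\varrho/2-5}\,d\eta .
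\]
The other assertions follow from $\EE|S_n-\EE S_n|\le2\,\EE|S_n|$. \qed

\section{Proofs for the reassignment rule}\label{app:path}

\subsection{Two covering lemmas}

The first is a standard form of Bulinskaya's lemma \cite{Bul,AW}.

\begin{lemma}\label{lem:avoid}
Let $T\subset\RR^d$ and $\mathcal O\subset\RR^m$ be open. Let $X:T\to\mathcal O$ be a random field with $C^1$ paths, and suppose that $X(t)$ has a density $q_t(x)$ that is locally bounded on $T\times\mathcal O$. If $F:\mathcal O\to\RR^{d+1}$ is a smooth submersion, then almost surely $F\circ X$ has no zero.
\end{lemma}

\begin{proof}
Fix a closed cube $Q\subset T$, a compact set $K\subset\mathcal O$ and an integer $b$. By countable exhaustion, it suffices to show that the following event is null: $X$ is $b$-Lipschitz on $Q$ and $X(Q)$ meets $K\cap F^{-1}(0)$. Take an $\epsilon$-net of $Q$ with $O(\epsilon^{-d})$ points. On this event, $X$ maps some net point into the $b\epsilon$-neighborhood of $K\cap F^{-1}(0)$. That neighborhood has volume $O(\epsilon^{d+1})$, since $F^{-1}(0)$ is a submanifold of codimension $d+1$. So the event has probability $O(\epsilon)$ as $\epsilon\to0$.
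\end{proof}

Apply this with $d=1$ and $F$ the identity of $\CC$. By Lemma \ref{lem:stft}(ii), almost surely neither $V$ nor $W$ vanishes on $(0,\infty)$. The same holds at zero, because $\Re V(0)$ and $\Re W(0)$ have positive variance. Thus $\Lambda$ is almost surely smooth and positive on $[0,\infty)$.

For integers $j\ge0$, let $I_j=[j,j+1]$ and
\[
M_j=\sigma_j^{-1}\max_{I_j}\big(|V|+|V'|+|V''|\big).
\]
The inequality $\max_{I_j}|v|\le\int_{I_j}(|v|+|v'|)$ and Lemma \ref{lem:stft}(i) give
\begin{equation}\label{eq:M}
\sup_j\|M_j\|_q<\infty\qquad\text{for every }q\ge1 .
\end{equation}

\begin{lemma}\label{lem:net}
For $j\ge1$ and $0<\epsilon<1$,
\[
\PP\big(\min_{I_j}|V|\le\epsilon\sigma_j\big)\le C\epsilon^{1/2},
\qquad
\PP\big(\min_{I_j}|\Omega-\xi|\le r_j^{1/8}\big)\le Cr_j^{-3/2}.
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_j$ and $r=r_j$. By Lemma \ref{lem:stft}(iii), at each point of $I_j$ the densities of $V$ and $W$ are at most $C\sigma^{-2}$ and $C(r\sigma)^{-2}$, respectively.

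For the first bound, \eqref{eq:M} gives $\PP(M_j>\epsilon^{-1/4})\le C\epsilon^{1/2}$. Suppose that $M_j\le\epsilon^{-1/4}$ and $\min_{I_j}|V|\le\epsilon\sigma$. Then $|V|\le2\epsilon^{3/4}\sigma$ at one of the $O(\epsilon^{-1})$ points of a fixed $\epsilon$-net of $I_j$. This has probability at most $C\epsilon^{-1}\epsilon^{3/2}$.

For the second bound we may assume $r\ge8$. By \eqref{eq:M} with $q=12$, we have $\PP(M_j>r^{1/8})\le Cr^{-3/2}$. Suppose that $M_j\le r^{1/8}$ and that $|W|\le r^{1/8}|V|$ at some $\eta\in I_j$. Since $|\eta-\xi|\ge r-2$, identity \eqref{eq:W} gives, at this point,
\[
\tfrac r2|V|\le(r-2-r^{1/8})|V|\le|V'|\le\sigma r^{1/8}.
\]
Hence $|W(\eta)|\le2\sigma r^{-3/4}$. Throughout $I_j$ we have $|W'|\le r\sigma M_j\le\sigma r^{9/8}$. So $|W|\le3\sigma r^{-3/4}$ at one of the $O(r^2)$ points of a fixed $r^{-2}$-net. This has probability at most $Cr^2\cdot r^{-3/2}\cdot r^{-2}$.
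\end{proof}

\subsection{Proof of Proposition \ref{prop:path}}

(i) The absence of zeros was shown above. By Lemma \ref{lem:net}, \eqref{eq:M} and the Borel--Cantelli lemma, almost surely $\Lambda\ge r_j^{1/4}$ and $|V|\le j\sigma_j$ on $I_j$ for all large $j$. Thus $(1+|V|)e^{-\Lambda}$ is continuous and decays faster than every power of $\eta$.

\medskip
(ii) By (i), $\Lambda$ attains a positive minimum $D$. Put $R=\Omega-\xi$ and $X=(V,R,R')$, so that
\[
R=\eta-\xi+\frac{V'}{4\pi^2V},\qquad
R'=1+\frac1{4\pi^2}\Big(\frac{V''}{V}-\frac{(V')^2}{V^2}\Big).
\]
Write $\CC^*=\CC\setminus\{0\}$. The map $J\mapsto X$ is a diffeomorphism of $\CC^*\times\CC^2$ that depends smoothly on $\eta$, and $X$ takes its values in $\mathcal O=\CC^*\times\CC^*\times\CC$. On $\mathcal O$, the pair
\[
(\Lambda,\Lambda')=\big(|R|^2,\ 2\Re(\overline RR')\big)
\]
is a submersion, because $R\ne0$. Moreover,
\begin{equation}\label{eq:L0}
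\Lambda(0)=\Big|\frac{\mu'(0)+2\pi i\,\Phi(h')}{4\pi^2(\mu(0)+\Phi(h))}-\xi\Big|^2
\end{equation}
is a smooth function of $N$ on the open set where $V(0)\ne0$.

We apply Lemma \ref{lem:avoid} three times, with $a$ a fixed real number:
\[
\begin{array}{lll}
\text{parameters}&\text{field}&\text{submersion}\\[2pt]
\eta,\zeta>0,\ \eta\ne\zeta\quad&(X(\eta),X(\zeta))\quad&(\Lambda(\eta)-\Lambda(\zeta),\ \Lambda'(\eta),\ \Lambda'(\zeta))\\
\eta>0&(N,X(\eta))&(\Lambda(\eta)-\Lambda(0),\ \Lambda'(\eta))\\
\eta>0&X(\eta)&(\Lambda(\eta)-a,\ \Lambda'(\eta)).
\end{array}
\]
In each row, the density of the field is jointly continuous in its argument and the parameters, by Lemma \ref{lem:stft}(ii) and the change of variables above.

A minimizer in $(0,\infty)$ is a zero of $\Lambda'$. Hence the first two rows show that the minimizer is almost surely unique. The third gives $\PP(D=a)\le\PP(\Lambda(0)=a)$. The latter probability is zero, since $N$ has a density and, for fixed $\Phi(h)$, \eqref{eq:L0} is a nonconstant quadratic polynomial in $\Phi(h')$.

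\medskip
(iii) Fix $\epsilon>0$. No constant in this part depends on $\xi$. Comparing with the point $\xi+1$, we get
\[
\sqrt D\le1+|V'(\xi+1)|/|V(\xi+1)|.
\]
By Lemma \ref{lem:stft}(i) and (iii), there is $K$ such that $\PP(\sqrt D>K)\le\epsilon/4$ for all $\xi$. Enlarge $K$ so that also $\PP(\max_{I_0}|\Omega|>K)\le\epsilon/4$.

Uniformly in $\xi$, we have $\sum_{j:\,r_j>\ell}r_j^{-3/2}=O(\ell^{-1/2})$. By Lemma \ref{lem:net}, we can therefore choose $\ell\ge\max(K^8,2K+1)$ so that, with probability at least $1-\epsilon/4$,
\[
\min_{I_j}|\Omega-\xi|>K\qquad\text{for all }j\ge1\text{ with }r_j>\ell .
\]
Outside these three exceptional events, $\eta_*$ lies in an interval $I_j$ with $r_j\le\ell$. For $j\ge1$ this follows from $\sqrt D\le K$. For $j=0$ it follows from $\xi\le|\Omega(\eta_*)|+\sqrt D\le2K$.

There are at most $2\ell$ such intervals, and for each of them $\ell^{-|\varrho|/2}\le\sigma_j/\sigma_\xi\le\ell^{|\varrho|/2}$. The variables $\max_{I_j}|V|/\sigma_j$ and $\sigma_j/\min_{I_j}|V|$ are bounded in probability, uniformly in $j\ge0$. This follows from \eqref{eq:M}, Lemma \ref{lem:net} and the absence of zeros in $I_0$. A union bound over the intervals, with total error $\epsilon/4$, completes the proof. \qed

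\section{Proofs of the almost sure results}\label{app:limit}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Fix a path for which Proposition \ref{prop:path}(i) and (ii) hold, and take $n$ so large that $\alpha\le1$. Write $V_l=V(\eta_l)$, $\Lambda_l=\Lambda(\eta_l)$, $V_*=V(\eta_*)$ and
\[
T_n=\sqrt{\pi\alpha}\,Z_n=\Delta\sum_{l=1}^ne^{-\Lambda_l/\alpha}.
\]
Since $\Delta\sum_l(1+\eta_l)^{-2}\le1$, Proposition \ref{prop:path}(i) gives, for every $\gamma\ge0$,
\begin{equation}\label{eq:upper}
\Delta\sum_{l:\,\Lambda_l\ge D+\gamma}(1+|V_l|)e^{-\Lambda_l/\alpha}\le Be^{-(D+\gamma)(1/\alpha-1)}.
\end{equation}
For every $\epsilon>0$, we have $\Lambda\le D+\epsilon$ on a compact interval in $(0,\infty)$ of some length $\ell_\epsilon>0$. By \eqref{eq:regime}, this interval eventually contains at least $\ell_\epsilon/(2\Delta)$ grid points. Hence, for large $n$,
\begin{equation}\label{eq:lower}
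T_n\ge\tfrac12\ell_\epsilon\,e^{-(D+\epsilon)/\alpha}.
\end{equation}
Together with \eqref{eq:upper} for $\gamma=0$, this gives $\alpha\log T_n\to-D$. Since $\alpha\log\alpha\to0$, also $\alpha\log Z_n\to-D$.

Let $\tau>0$. The minimizer is unique and $\Lambda\to\infty$, so there is $\gamma>0$ such that $|V-V_*|\le\tau$ wherever $\Lambda<D+\gamma$. By \eqref{eq:upper}, and \eqref{eq:lower} with $\epsilon=\gamma/2$,
\[
\Big|\frac{S_n}{Z_n}-V_*\Big|
\le\frac{\Delta}{T_n}\sum_{l=1}^n|V_l-V_*|\,e^{-\Lambda_l/\alpha}
\le\tau+O\big(e^{-\gamma/(2\alpha)}\big).
\]
Thus $S_n/Z_n\to V_*$. Since $V_*\ne0$, it follows that $\alpha\log|S_n|\to-D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:none}]
Build $\tilde S_n$ and $\tilde D$ from an independent copy of the noise. The law of $D$ has no atoms, so $D\ne\tilde D$ almost surely, and the law of $D_0=\min(D,\tilde D)$ has no atoms. By Theorem \ref{thm:as}, one of $S_n,\tilde S_n$ is negligible compared with the other, and
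\[
\alpha\log|S_n-\tilde S_n|\to-D_0\qquad\text{almost surely}.
\]

Suppose that $a_nS_n+b_n$ converges weakly to $H$. Then $H_n=a_n(S_n-\tilde S_n)$ converges weakly to $H-\tilde H$, where $\tilde H$ is an independent copy of $H$. Pass to a subsequence along which $\alpha\log|a_n|\to\lambda\in[-\infty,\infty]$. Almost surely, $|H_n|\to\infty$ on $\{D_0<\lambda\}$ and $H_n\to0$ on $\{D_0>\lambda\}$. The first event is null by tightness, and $\PP(D_0=\lambda)=0$. Hence $H-\tilde H=0$ almost surely, and $H$ is constant.
\end{proof}

\end{document}
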